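# Semiparametric estimation of the memory parameter with lattice innovations: a threshold at smoothness 1/2

Claude

*Autonomous unpublished manuscript*

When the spectrum of a Gaussian series is specified only up to a factor $e^{O(|\lambda|^\beta)}$, $0<\beta\le2$, its memory parameter cannot be estimated faster than $n^{-\beta/(2\beta+1)}$. We ask whether this bound persists for a causal invertible linear process whose i.i.d. innovations have a given, known law with finite variance. It does for every such law if $\beta<1/2$. It does for every $\beta$ if the law has a density bounded below on some interval. For lattice laws with an exponential moment it fails as soon as $\beta>1/2$. The optimal rate is then $n^{-\beta}$, up to logarithms, for $1/2<\beta<1$, and the optimal exponent is $1$ for $1\le\beta<3/2$. The exponent thus jumps from $1/4$ to $1/2$ at $\beta=1/2$, and above this point the rate is faster than $n^{-1/2}$.

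AMS *subject classifications.* Primary 62M15; secondary 62M10, 62G20.

*Key words and phrases.* Long range dependence; linear processes; lattice innovations; minimax rates; phase tracking.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a stretch of a stationary time series whose spectral density belongs to

$$F(\beta,K_0)=\{f:\ f(\lambda)=C|1-e^{i\lambda}|^{-\alpha}e^{u(\lambda)},\ C>0,\ |\alpha|\le\alpha_0,\ |u(\lambda)|\le K_0|\lambda|^\beta\}.\tag{1.1}$$

Here $0<\beta\le2$, $K_0>0$ and $0<\alpha_0<1$ are fixed, and $u$ is even but otherwise arbitrary. Up to constants, this is the class of Giraitis, Robinson and Samarov (1997), except that we keep $|\alpha|$ away from 1 and the factor $e^u$ away from 0. They proved that for Gaussian series the optimal rate for estimating $\alpha=\alpha(f)$ is $n^{-\beta/(2\beta+1)}$.

In their Remark 2.1 they observe that Gaussianity costs nothing, since a lower bound passes to any larger family of processes. That observation concerns the worst distribution. It leaves open whether the bound holds for a *given* one. To pose this question, let $\varepsilon_t$ be i.i.d. with a known law of mean zero and variance $\sigma^2\in(0,\infty)$, and let $P_f$ be the distribution of

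$$X_t=A_f(B)\varepsilon_t,\qquad \sigma^2|A_f(e^{i\lambda})|^2=2\pi f(\lambda).\tag{1.2}$$

Here $B$ is the backshift operator and $A_f$ is the outer (minimum phase) function with $A_f(0)>0$. The $\varepsilon_t$ are therefore proportional to the prediction errors of the series.

Later work gave lower bounds for unknown $\beta$ (Giraitis, Robinson and Samarov (2000)) and for slowly varying nuisance factors (Soulier (2010)), both by means of Gaussian series. For linear processes, the local Whittle and wavelet estimators have the Gaussian rate; see Robinson (1995) and Faÿ, Moulines, Roueff and Taqqu (2009). In parametric fractional models, exploiting a smooth innovation density improves the constant (Robinson (2005)).

Discrete inputs are known to permit very accurate identification of filters; see Davis and Rosenblatt (1991), Gamboa and Gassiat (1996) and Gassiat and Gautherat (1999). The idea there is to find an inverse filter whose output is nearly discrete. In (1.1) the filter has no regularity away from frequency zero, and it cannot be estimated uniformly over the class. We know of no earlier bound for $\alpha$ in this class under a prescribed non-Gaussian law that goes beyond the Gaussian upper bound.

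We use two conditions on the law.

**(A)** It dominates a positive multiple of Lebesgue measure on some interval.

**(L)** After rescaling, $\varepsilon_t\in a+\mathbb Z$ for some $a$. All moments are finite, and $\varphi(x)=Ee^{2\pi ix\varepsilon_t}$ has finitely many zeros in $[0,1]$.

Centred uniform and exponential laws satisfy (A). By analyticity of $\varphi$, every lattice law with an exponential moment satisfies (L). Examples are random signs and the centred binomial, Poisson and geometric laws.

Define the *optimal exponent* as the supremum of those $r$ for which some estimator satisfies $n^r(\hat\alpha_n-\alpha)\to0$ in probability, uniformly over $F(\beta,K_0)$. Our results give the following values, for every $K_0$.

| Innovations | Smoothness | Optimal exponent |
|---|---|---|
| any, with finite fourth moment | $\beta<1/2$ | $\beta/(2\beta+1)$ |
| (A), with finite fourth moment | $\beta\le2$ | $\beta/(2\beta+1)$ |
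| (L) | $1/2<\beta\le1$ | $\beta$ |
| (L) | $1\le\beta<3/2$ | $1$ |
| (L) | $3/2\le\beta\le2$ | between $1$ and $\beta$ |

The threshold has a simple source. When $\beta>1/2$, the partial sums of the fractionally differenced series equal a lattice random walk plus a *stationary* error. Their fractional parts then carry a phase that can be tracked. Tracking it recovers the low frequency content of the innovations, although the individual innovations stay hidden. One can then read $\alpha$ from the phase lag between input and output at a single frequency.

The use of such a phase is suggested by Aizenman, Goldstein and Lebowitz (2001), who show that bounded charge fluctuations produce periodic order in one dimension. Our tracker is a form of the carrier recovery used in digital transmission (Viterbi and Viterbi (1983)).

Section 2 contains the lower bounds, Section 3 the estimators, and Section 4 the proofs of the lemmas. We write $\nabla=1-B$, and $z=e^{i\lambda}$ on the unit circle. For functions, $\|h\|^2=(2\pi)^{-1}\int_{-\pi}^\pi|h|^2$. For sequences $\|\cdot\|$ is the Euclidean norm, and for random variables $\|\cdot\|_q$ is the $L^q$ norm. Constants $K$ may depend on the law and on $\beta,K_0,\alpha_0$, but not on $n$ or $f$. The symbols $O_P$ and $o_P$ are uniform in $f$.

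## 2. The lower bound.

**THEOREM 1.** *Let the innovations have any law with mean zero and finite positive variance. There is a $c>0$ such that*

$$\liminf_n\ \inf_{\hat\alpha_n}\ \sup_{f\in F(\beta,K_0)}P_f\{|\hat\alpha_n-\alpha(f)|\ge c\,r_n\}\ge\tfrac14\tag{2.1}$$

*in each of the following cases:*

*(i) $r_n=n^{-\beta/(2\beta+1)}$, provided that $\beta<1/2$ or that (A) holds;*

*(ii) $r_n=n^{-\beta}$;*

*(iii) $r_n=(n\log n)^{-1}$, provided that $1<\beta<3/2$.*

*Proof.* For $0<\delta\le1$ and $0\le\theta\le1/2$ put

$$A_\theta=e^{\theta P},\qquad P(z)=\tfrac12\log\frac{1-(1-\delta)z}{1-z}.$$

On the circle, $|1-(1-\delta)z|^2=\delta^2+(1-\delta)|1-z|^2$. Since $\log(1+x)\le(2/\beta)x^{\beta/2}$,

$$|A_\theta|^2=\delta^\theta|1-z|^{-\theta}e^{u_\theta},\qquad 0\le u_\theta\le(\theta/\beta)(|\lambda|/\delta)^\beta.\tag{2.2}$$

Moreover $P(0)=0$, $|1/A_\theta|\le2$ in the disc, and

$$|PA_\theta|^2\le K\log^2(1+\delta/|\lambda|)\,(1+\delta/|\lambda|)^\theta,\qquad\text{so that}\qquad\|PA_\theta\|^2\le K\delta.\tag{2.3}$$

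We first show that the freedom in $u$ can be used to add Gaussian noise to the innovations. Take $\gamma=2$ in case (i) under (A), and $\gamma=\beta$ otherwise. Let $G=\kappa(1-B)^\gamma\zeta$, where the $\zeta_t$ are i.i.d. $N(0,\sigma^2)$. Let $G^{(1)},\dots,G^{(n)}$ be copies of $G$, and let $\xi$ be uniform on $[0,1/n]^n$. All these variables and $\varepsilon$ are independent. Put

$$\Xi=\sum_{i=1}^n\xi_iG^{(i)},\qquad Z=\varepsilon+G+\Xi,\qquad X^\theta=(A_\theta(B)Z_t)_{1\le t\le n}.$$

The process $Z$ is centred, and its spectral density is bounded by $K$.

**LEMMA 1.** *There is a $\kappa>0$, depending only on $K_0$, with the following property. If $\theta\le\min(\alpha_0,\beta K_0\delta^\beta/2)$, then the law of $X^\theta$ is a limit in total variation of mixtures of the laws of $(X_1,\dots,X_n)$ under $P_f$, taken over $f\in F(\beta,K_0)$ with $\alpha(f)=\theta$.*

Fix this $\kappa$. Let $\Phi:\mathbb R^n\to[-1,1]$ be smooth with bounded gradient. Regard $H=\Phi(X^\theta)$ as a function of $Z$, and write $\partial_t=\partial/\partial Z_t$.

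**LEMMA 2.** *For $1\le t\le n$, let $v_t$ be a linear form in $(Z_s)_{s<t}$ with square summable coefficients. Then $(E\sum_tv_t\partial_tH)^2$ is at most*

*(a) $K\sum_tEv_t^2$, if $\gamma<1/2$, or if $\gamma=2$ and (A) holds;*

*(b) $Kn^{2\gamma}\sum_tEv_t^2$, always;*

*(c) $K\sum_tE(v_1+\dots+v_t)^2$, if $1<\gamma<3/2$.*

Let $T_\theta$ be the $n\times n$ lower triangular Toeplitz matrix of $A_\theta$. Its inverse is the corresponding matrix of $1/A_\theta$, and so has norm at most 2. The vector $X^\theta$ has the $L^2$ derivative $\dot X=((PA_\theta)(B)Z_t)_{1\le t\le n}$ in $\theta$. Hence

$$\frac d{d\theta}E\Phi(X^\theta)=E\sum_tv_t\partial_tH,\qquad v=T_\theta^{-1}\dot X.$$

Lemma 2 applies to $v$ because $P(0)=0$. By (2.3), $\sum_tEv_t^2\le Kn\delta$. Put $h=2cr_n$ and consider $0\le\theta\le h$.

In case (i), take $\delta=n^{-1/(2\beta+1)}$ and use (a). In case (ii), take $\delta=1/n$ and use (b). In case (iii), take $\delta=1$ and use (c). Lower triangular Toeplitz matrices commute, so in this last case

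$$\sum_tE(v_1+\dots+v_t)^2\le4\sum_tE(\dot X_1+\dots+\dot X_t)^2\le Kn\int_{-\pi}^\pi|PA_\theta|^2\min(n^2,\lambda^{-2})\,d\lambda\le Kn^2\log^2n.$$

In all three cases the derivative is at most $K/r_n$ in absolute value. Thus $|E\Phi(X^h)-E\Phi(X^0)|\le Kc$ for every $\Phi$.

For small $c$, the laws of $X^0$ and $X^h$ are therefore within $1/2$ in total variation, and Lemma 1 applies to both. The events $\{|\hat\alpha_n|\ge h/2\}$ and $\{|\hat\alpha_n-h|\ge h/2\}$ cover the sample space. So either the first has probability at least $1/4$ under $X^0$, or the second has probability at least $1/4$ under $X^h$. Lemma 1 now gives (2.1). □

*Remark 2.1.* The densities used have $\alpha\to0$, and $K_0$ can be as small as we like. After multiplication by a constant they lie in the original class of Giraitis, Robinson and Samarov (1997), so Theorem 1 holds there too. They oscillate rapidly, and the theorem makes no claim about classes that are smooth at all frequencies.

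*Remark 2.2.* For $\beta<1/2$ the proof uses $\int|\lambda|^{-2\beta}d\lambda<\infty$, which says that $G_t$ cannot be interpolated exactly from the other values of $G$. The next section uses $\int|\lambda|^{2\beta-2}d\lambda<\infty$. The two conditions meet at $\beta=1/2$.

## 3. Upper bound.

We begin with the Gaussian rate, which matches Theorem 1(i) and also supplies a pilot estimate. The wavelet variance argument is standard (see Faÿ et al. (2009)). We include it in order to have uniformity in $f$.

**LEMMA 3.** *Let $E\varepsilon_t^4<\infty$ and $r=\beta/(2\beta+1)$. There are estimators with $\check\alpha-\alpha=O_P(n^{-r})$ and $\log(\check C/C)=O_P(n^{-r}\log n)$.*

**THEOREM 2.** *Assume (L), and let $1/2<\beta<1$ and $K_0>0$. The estimator $\hat\alpha_n$ constructed below satisfies*

$$\sup_{f\in F(\beta,K_0)}P_f\{|\hat\alpha_n-\alpha(f)|>n^{-\beta}\log^2n\}\to0.$$

For $\beta\ge1$ we have $F(\beta,K_0)\subset F(\beta',\pi^2K_0)$ for every $\beta'<1$. Hence Theorems 1 and 2 and Lemma 3 give all the entries of the table in Section 1.

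For the rest of this section assume the conditions of Theorem 2. Write $d=\alpha/2$ and $c_f=(2\pi C)^{1/2}/\sigma$. With $\tilde u$ the conjugate function of $u$,

$$A_f=c_f(1-z)^{-d}\Theta,\qquad\Theta=e^{(u+i\tilde u)/2}.$$

For a real polynomial $w$ with $w(1)=1$, put $b^w=(w\Theta-1)/(1-z)=\sum_jb_j^wz^j$.

**LEMMA 4.** *We have $|\Theta|\le K$ and $\int_{-x}^x|\Theta-1|^2d\lambda\le Kx^{2\beta+1}$ for $0<x\le\pi$. For each fixed $w$,*

$$|b^w|\le K/|\lambda|,\qquad\int_{-x}^x|b^w|^2d\lambda\le Kx^{2\beta-1}.$$

**LEMMA 5.** *There are a finite set $\mathcal W$ of such polynomials and a constant $\mu_0>0$ such that, for every $f\in F(\beta,K_0)$, some $w\in\mathcal W$ satisfies $|\mu_w|\ge\mu_0$, where $\mu_w=\prod_j\varphi(b_j^w)$.*

The estimator is built in three steps. Put $t_0=\lfloor n/2\rfloor$ and $I=\{t:|t-t_0|\le n/4\}$. Arguments of complex numbers lie in $(-\pi,\pi]$.

*Step 1: the pilot.* Round the estimates of $d$ and $\log c_f$ given by Lemma 3 to the nearest multiples of $n^{-1/5}$. Call the results $\tilde d$ and $\log\tilde c$.

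*Step 2: the innovations.* Let $k=\lceil n^{(1-\beta)/10}\rceil$ and $\rho=1-k^{-3}$. For $w\in\mathcal W$ put

$$T(z)=\tilde c^{-1}w(z)(1-z)\,[(1-\rho z)^{\tilde d-1}],$$

where the brackets denote the Taylor polynomial of degree $\lfloor n/10\rfloor$. Compute

$$V_t=T(B)X_t,\qquad Y_t=\sum_{n/8\le s\le t}(V_s-a),\qquad M_t=\frac1k\sum_{j=0}^{k-1}e^{2\pi iY_{t-j}}.$$

Choose the $w$ that maximizes $|M_{t_0}|$, and set

$$\hat\varepsilon_t=V_t-\frac1{2\pi}\arg(M_t\overline{M}_{t-1}),\qquad t\in I.\tag{3.1}$$

*Step 3: the phase lag.* Let $m=\log^{3/2}n$ and $\omega=m/n$. Define

$$g(\lambda)=\bar g\,\exp\{-m(\lambda/\omega-1)^2/2-it_0\lambda\}\,1\{\omega/2\le\lambda\le3\omega/2\},$$

with $\bar g>0$ chosen so that $\|g\|=1$. Then $\bar g^2\le Km^{1/2}/\omega$. Put $\ell(\lambda)=\log(1-e^{i\lambda})-\log(1-e^{i\omega})$ and

$$g_t=\frac1{2\pi}\int g\,e^{it\lambda}d\lambda,\qquad\psi_t(x)=\frac1{2\pi}\int\frac{g\,e^{x\ell}}{1-e^{i\lambda}}\,e^{it\lambda}d\lambda.$$

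Form the statistics

$$W_0=\sum_{t\in I}g_t\hat\varepsilon_t,\qquad W(x)=\sum_{t\in I}\psi_t(x)\nabla X_t,\qquad\vartheta(x)=\frac2{\pi-\omega}\arg\frac{W(x)}{W_0}.$$

Let $\hat d$ minimize $|x-\vartheta(x)|$ over the multiples of $n^{-2}$ in $[-1/2,1/2]$, and put $\hat\alpha_n=2\hat d$.

The analysis uses the following moment bound.

**LEMMA 6.** *Let $U_t=\sum_jh_j\varepsilon_{t-j}$ with $\|h\|\le K$. Let $H:\mathbb R^\nu\to\mathbb R$ have first and second partial derivatives bounded by $K$. Let the weights $p_t$ be supported on $l\ge\nu$ consecutive integers, and let $\Lambda\ge1$ bound the spectral norm of the covariance matrix of $U_1,\dots,U_{2l}$. Then for all $q\ge2$ and $\tau>0$, the sum $S=\sum_tp_tH(U_t,\dots,U_{t-\nu+1})$ satisfies*

$$\|S-ES\|_q\le K_{q,\tau}\,\nu^2l^\tau\Lambda^{1/2}\|p\|.$$

*Proof of Theorem 2.* We have $r>1/4$. So with probability tending to one, $(\tilde d,\log\tilde c)$ is one of at most nine nonrandom grid points whose coordinates are within $n^{-1/5}$ of $(d,\log c_f)$. By a union bound we may treat it as nonrandom. Fix also $w\in\mathcal W$, and write $\mu=\mu_w$.

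Put $\Omega=(1-z)/(1-\rho z)$. Then $|\Omega|\le2$ and $\|\Omega-1\|\le k^{-3/2}$. Since $(1-z)A_f/c_f$ is bounded, the truncation in $T$ is negligible, and

$$TA_f=(c_f/\tilde c)\,\Omega^{1-d}(1-\rho z)^{\tilde d-d}\,w\Theta+O(n^{-1})$$

uniformly on the circle. Hence

$$|TA_f|\le K,\qquad\|TA_f-w\Theta\|\le K(k^{-3/2}+n^{-1/5}\log n)\le Kk^{-3/2}.$$

It follows that

$$U_t:=V_t-\varepsilon_t=\nabla N_t+D_t,\qquad N_t=b^w(B)\varepsilon_t,\qquad\|D_t\|_q\le K_qk^{-3/2},\tag{3.2}$$

the last bound by the Marcinkiewicz–Zygmund inequality. Note that $Ee^{2\pi iN_t}=\mu$.

Let $R_t=\sum_{n/8\le s\le t}U_s$. *Because $\varepsilon_s-a$ is an integer, $Y_t\equiv R_t$ modulo 1.* Write $R_t^*$ and $N_t^*$ for the averages of $R$ and $N$ over the times $t-k+1,\dots,t$. Then

$$M_t=e^{2\pi iR_t^*}m_t,\qquad m_t=\frac1k\sum_{j=0}^{k-1}e^{2\pi i(R_{t-j}-R_t^*)}.$$

By (3.2),

$$|m_t-\mu|\le\Big|\frac1k\sum_{j=0}^{k-1}e^{2\pi iN_{t-j}}-\mu\Big|+2\pi|N_t^*|+2\pi\sum_{j=0}^{k-1}|D_{t-j}|.\tag{3.3}$$

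Split the spectral integral at $|\lambda|=x$ and use Lemma 4. This shows that the covariance matrix of $N_1,\dots,N_{2k}$ has norm at most $K(kx^{2\beta-1}+x^{-2})$. For $x=k^{-1/(2\beta+1)}$ the bound is $Kk^{2/(2\beta+1)}$.

Apply Lemma 6 with $\nu=1$ and $l=k$ to the first two terms in (3.3). Since $\beta>1/2$, we obtain, for every $q$,

$$\|m_t-\mu\|_q\le K_qk^{-(2\beta-1)/12}.$$

In particular $|M_{t_0}|=|\mu_w|+o_P(1)$ for each $w$. By Lemma 5, the selected $w$ has $|\mu_w|\ge\mu_0/2$ with probability tending to one. As $\mathcal W$ is finite, it suffices to consider a fixed $w$ with this property.

By (3.2), we also have $\|\nabla R_t^*\|_q\le K_q/k$. Now $k$ is a power of $n$ and $q$ is arbitrary. So Markov's inequality shows that, with probability tending to one,

$$|m_t-\mu|\le|\mu|/2\quad\text{and}\quad|\nabla R_t^*|\le1/4\qquad\text{for all }|t-t_0|\le n/4+1.\tag{3.4}$$

Let $\chi$ be a real function on $\mathbb C$, with derivatives up to order two bounded by $K$, that equals $(2\pi)^{-1}\arg(\cdot/\mu)$ on the disc of radius $|\mu|/2$ about $\mu$. On the event (3.4), $|\chi(m_t)|\le1/12$. The argument in (3.1) is then exactly $2\pi\{\nabla R_t^*+\nabla\chi(m_t)\}$, with no integer ambiguity. Hence

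$$\hat\varepsilon_t=\varepsilon_t+\nabla\eta_t\quad(t\in I),\qquad\eta_t=R_t-R_t^*-\chi(m_t).\tag{3.5}$$

Each $R_{t-j}-R_t^*$ is a linear form in $U_t,\dots,U_{t-k+1}$ with coefficients in $[-1,1]$. Thus $\eta_t$ is a fixed function of these variables, with first and second partial derivatives bounded by $K$. The reconstruction error is therefore the *difference* of a stationary process, which makes it small at low frequencies.

We turn to Step 3. For $s=|t-t_0|>n/4$ and complex $|x|\le2$, move the contour in the integrals for $g_t$ and $\psi_t(x)$ to $\operatorname{Im}\lambda=\pm\omega/4$, with the sign of $t-t_0$. Apart from a factor $K\bar g/\omega$, the vertical sides contribute at most $e^{-3m/32}/s$. The horizontal side contributes at most $\omega e^{m/32-s\omega/4}\le\omega e^{-s\omega/8}$. So the parts of both sequences outside $I$ have Euclidean norm smaller than any power of $1/n$.

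For $h\in L^2$ put $\mathcal E(h)=\sum_t\varepsilon_t(2\pi)^{-1}\int he^{it\lambda}d\lambda$, so that $\|\mathcal E(h)\|_2=\sigma\|h\|$. Let $\tilde W(x)=c_f^{-1}(1-e^{i\omega})^dW(x)$. Using once more that $(1-z)A_f/c_f$ is bounded, we get

$$\|\tilde W(x)-\mathcal E(ge^{(x-d)\ell}\Theta)\|_2\le Kn^{-2},\qquad|x|\le2.\tag{3.6}$$

We now need four estimates.

First, (3.6) and Lemma 4 give

$$\|\tilde W(d)-\mathcal E(g)\|_2\le K\bar g\,\omega^{\beta+1/2}+Kn^{-2}\le Km^{1/4}\omega^\beta.$$

Second, $|e^{(x-d)\ell}-1|\le K|\lambda/\omega-1|$ on the support of $g$. So $\|\tilde W(x)-\tilde W(d)\|_2\le Km^{-1/2}$ for $|x|\le2$. As $\tilde W$ is entire, Cauchy's formula gives $\sup_{|x|\le1/2}|\tilde W'(x)|=O_P(m^{-1/2})$.

Third, on the event (3.4), summation by parts in (3.5) gives

$$\sum_{t\in I}g_t(\hat\varepsilon_t-\varepsilon_t)=\sum_tp_t\eta_t,\qquad p_t=g_t1_I(t)-g_{t+1}1_I(t+1).$$

Here $\sum_tp_t=0$, so the right side has mean zero, and $\|p\|\le K\omega$. Apply Lemma 6 to its real and imaginary parts, with $\nu=k$, $\Lambda\le K$ and $\tau=(1-\beta)/10$. Its $L^2$ norm is at most $Kn^{3(1-\beta)/10}\omega=o(n^{-\beta})$. Therefore $W_0-\mathcal E(g)=o_P(n^{-\beta})$.

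Fourth, $\max_t|g_t|\to0$, $\sum_t|g_t|^2=1$ and $\sum_tg_t^2=0$. By Lindeberg's theorem $\operatorname{Re}\mathcal E(g)$ is asymptotically $N(0,\sigma^2/2)$. Hence $1/W_0=O_P(1)$.

Together these give, uniformly in $x\in[-1/2,1/2]$,

$$\frac{W(x)}{W_0}=c_f(1-e^{i\omega})^{-d}\big\{1+O_P(m^{1/4}\omega^\beta)+|x-d|\,O_P(m^{-1/2})\big\}.$$

The argument of $(1-e^{i\omega})^{-d}$ is $d(\pi-\omega)/2$. So $\vartheta(x)=d+O_P(m^{1/4}\omega^\beta)+|x-d|\,o_P(1)$. Comparing the criterion at $\hat d$ with its value at the grid point nearest to $d$, we conclude that

$$\hat d-d=O_P(m^{1/4}\omega^\beta)=O_P(n^{-\beta}\log^{15/8}n).\qquad\square$$

*Remark 3.1.* The data enter only through filters that annihilate constants, so the series may have an unknown mean. The estimator does use the innovation law, $\beta$ and $K_0$, and it relies on the lattice structure being exact. Its tuning is designed for the proof and not for samples of moderate size.

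*Remark 3.2.* We have not determined the logarithmic factor in Theorem 2. The optimal exponent also remains open for lattice laws when $\beta=1/2$ or $\beta\ge3/2$, and for laws satisfying neither (A) nor (L) when $\beta\ge1/2$.

## 4. Proof of lemmas.

*Proof of Lemma 1.* For $J$ a power of 2, there is a polynomial $S_J(z)=J^{-1/2}\sum_{j=0}^{J-1}\pm z^j$ with $|S_J|\le\sqrt2$ in the disc (Rudin (1959)). For an integer $M$ put

$$S(z)=z^MS_J(z^M)\Big(1+\sum_{i=1}^n\xi_iz^{iJM}\Big),\qquad A=A_\theta\{1+\kappa(1-z)^\gamma S\}.$$

Then $|S|\le3$. For small $\kappa$, the second factor of $A$ is within $1/2$ of 1 in the disc. On the circle, the logarithm of its squared modulus is at most $12\kappa|\lambda|^\gamma\le K_0|\lambda|^\beta/2$ in absolute value. By (2.2), for every $\xi$ we have $A=A_f$ for some $f\in F(\beta,K_0)$ with $\alpha(f)=\theta$.

Mix over $\xi$. The observed vector is $x_0+\sum_i\xi_ix_i$, where the random vectors $x_0,\dots,x_n\in\mathbb R^n$ are independent of $\xi$.

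The lags occurring in $S$ are distinct positive multiples of $M$. As $M\to\infty$, the correspondingly shifted stretches of a linear process in $\varepsilon$ become independent, as one sees by truncating its filter in $L^2$. Next let $J\to\infty$ and use the central limit theorem. Along a diagonal sequence, $(x_0,\dots,x_n)$ converges in law to

$$\big(A_\theta(B)(\varepsilon+G),\ A_\theta(B)G^{(1)},\ \dots,\ A_\theta(B)G^{(n)}\big),$$

restricted to the times $1,\dots,n$. The last $n$ limit vectors are almost surely linearly independent.

Given $x_0,\dots,x_n$, the observation is uniform on a parallelepiped. This law is continuous in total variation at every point where $x_1,\dots,x_n$ are linearly independent. Skorokhod's representation and dominated convergence complete the proof. □

*Proof of Lemma 2.* In each case we write $E\sum_tv_t\partial_tH=E(H\Sigma)$ for a suitable $\Sigma$. Since $|H|\le1$, it then suffices to bound $E\Sigma^2$.

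*Part (b).* Let $T_G$ be the lower triangular Toeplitz matrix of $\kappa(1-z)^\gamma$, and put $y=T_G^{-1}v$. Then $\sum_tv_t\partial_tH=\sum_ty_t\,\partial H/\partial\zeta_t$, and $y_t$ does not involve $\zeta_s$ for $s\ge t$. Gaussian integration by parts gives $\Sigma=\sigma^{-2}\sum_ty_t\zeta_t$, a sum of martingale differences. The norm of $T_G^{-1}$ is at most the sum of the first $n$ coefficients of $\kappa^{-1}(1-z)^{-\gamma}$, which is $O(n^\gamma)$. This proves (b).

*Part (a) for $\gamma<1/2$, and part (c).* In the first case put $p=0$ and $y_t=v_t$. In the second put $p=1$ and $y_t=v_1+\dots+v_t$. Write $G=\nabla^pG'$, where $G'=\kappa(1-B)^{\gamma'}\zeta$ and $\gamma'=\gamma-p\in(0,1/2)$. Then

$$\sum_tv_t\partial_tH=\sum_ty_t\,\partial H/\partial G_t',$$

and $y_t$ is a linear form in $(\varepsilon_s,G_s',\Xi_s)_{s<t}$.

Let $\nu_t=G_t'-E(G_t'\mid G_s',\,s\ne t)$. The reciprocal of the spectral density of $G'$ is integrable. So by Kolmogorov's interpolation formula, $\nu_t$ has a positive variance $s_0^2$, and its spectral density is proportional to $|1-z|^{-2\gamma'}$. Its correlations satisfy $\varrho(j)=O(|j|^{2\gamma'-1})$. Fix an integer $m_0$ with $m_0(1-2\gamma')>1$.

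Put $O_t=\varepsilon_t+\nu_t$ if $p=0$, and $O_t=(\varepsilon_t+\nu_t,\ \varepsilon_{t+1}-\nu_t)$ if $p=1$. Condition on $\Xi$, on the $G_s'$ with $s\ne t$, and on the $\varepsilon_s$ with $s\notin\{t,t+p\}$. This fixes $y_t$, and $H$ becomes a function of $O_t$. Integrating by parts in $\nu_t$, we get for any polynomial $\Pi$

$$E\Big(y_t\frac{\partial H}{\partial G_t'}\Big)=E(Hy_t\Psi_t),\qquad\Psi_t=\frac{\nu_t}{s_0^2}-\Pi(\nu_t)+E\{\Pi(\nu_t)\mid O_t\}.$$

Indeed, the last two terms of $\Psi_t$ together have conditional mean zero given $O_t$.

We claim that no nonconstant polynomial $\Pi(\nu_t)$ is a function of $O_t$. Suppose that $\Pi(\nu_t)$ is such a function. Then for almost every pair $(e,e')$ of independent innovations, $\Pi(x+e-e')=\Pi(x)$ for almost all $x$. For $p=0$ this follows by comparing two decompositions of the same value of $O_t$. For $p=1$ it follows by exchanging $\varepsilon_t$ and $\varepsilon_{t+1}$. As $e\ne e'$ with positive probability, $\Pi$ is periodic and hence constant.

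The matrix with entries $E\operatorname{Cov}(\nu_t^i,\nu_t^j\mid O_t)$, $1\le i,j<m_0$, is therefore positive definite. So we can choose $\Pi$ such that $E(\Psi_t\nu_t^j)=0$ for $0\le j<m_0$. The variable $\Psi_t$ has all moments. The function $\Gamma_t=E(\Psi_t\mid\nu_t)$ of $\nu_t$ has Hermite rank at least $m_0$. As in Breuer and Major (1983),

$$|E\Gamma_s\Gamma_t|\le K|\varrho(t-s)|^{m_0},$$

which is summable in $t-s$.

Take $\Sigma=\sum_ty_t(\Psi_t-\Gamma_t)+\sum_ty_t\Gamma_t$, and note that $y_t$ is independent of $(\varepsilon_t,\varepsilon_{t+1},\nu_t)$. In the first sum, terms with indices $s\le t-2$ and $t$ are orthogonal, as one sees by conditioning on $G'$, $\Xi$ and $(\varepsilon_j)_{j<t}$. Its second moment is thus at most $K\sum_tEy_t^2$.

For the second sum, let $s<t$. The Gaussian part of $y_s$ is orthogonal to both $\nu_s$ and $\nu_t$. Write $y_t$ as $y_t'$ plus a linear combination of $\nu_s$ and $\nu_t$, with $(y_s,y_t')$ independent of $(\nu_s,\nu_t)$. Since $Ey_s=0$,

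$$E(y_sy_t\Gamma_s\Gamma_t)=E(y_sy_t)\,E(\Gamma_s\Gamma_t).$$

By summability, the second sum also has second moment at most $K\sum_tEy_t^2$.

*Part (a) under (A).* We may write $\varepsilon_t=\iota_t\varepsilon_t'+(1-\iota_t)\varepsilon_t''$, with three independent i.i.d. sequences. Here $\iota_t$ is Bernoulli with positive mean, and $\varepsilon_t'$ has a compactly supported $C^1$ density $p_0$ with finite Fisher information.

Let $t_1<t_2$ be the first two times $j\ge t$ with $\iota_j=1$, and put $L_t=t_2-t$. Let $c_{tj}$ be the weights on $\{t_1,t_2\}$ with $\sum_jc_{tj}=1$ and $\sum_jjc_{tj}=t$. Summing twice in $j$ gives

$$1\{j=t\}=c_{tj}+\nabla^2d_{tj},$$

where $d_{tj}$ vanishes outside $t\le j\le t_2$, and $|c_{tj}|,|d_{tj}|\le L_t$. Since $G=\kappa\nabla^2\zeta$,

$$\partial_tH=\sum_jc_{tj}\frac{\partial H}{\partial\varepsilon_j'}+\frac1\kappa\sum_jd_{tj}\frac{\partial H}{\partial\zeta_j}.$$

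Integration by parts, conditionally on $\iota$, yields

$$\Sigma=\sum_j\Big\{-\frac{p_0'}{p_0}(\varepsilon_j')\sum_{t\le j}c_{tj}v_t+\frac{\zeta_j}{\kappa\sigma^2}\sum_{t\le j}d_{tj}v_t\Big\}.$$

Given $\iota$, $\varepsilon''$ and $\Xi$, the terms are martingale differences in $j$. Apply the Cauchy–Schwarz inequality to the inner sums, with weights $(1+j-t)^{-2}$. This gives $E\Sigma^2\le K\sum_tE\{(1+L_t)^5v_t^2\}$. Finally, $L_t$ has geometric tails and is independent of $v_t$. □

*Proof of Lemma 3.* Take a nonzero real $\phi\in C_c^\infty(0,1)$. Put $\psi(x)=\phi(x)-\phi(x-1)$ and $\hat\psi(y)=\int\psi(x)e^{ixy}dx$. Let $Q_j$ be the average over $0\le t<n/2$ of $W_{j,t}^2$, where

$$W_{j,t}=j^{-1}\sum_{s=1}^{2j}\psi(s/j)X_{t+s}.$$

By Poisson summation, this filter has transfer function $\hat\psi(j\lambda)+O(|\lambda|j^{-10})$. Also $\hat\psi(0)=0$ and $f=C|\lambda|^{-\alpha}(1+O(|\lambda|^\beta))$. So the spectral density of $W_{j,t}$ is at most $KCj^\alpha$, and

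$$EQ_j=Ck_\alpha j^{\alpha-1}(1+O(j^{-\beta})),\qquad k_\alpha=\int_{\mathbb R}|\hat\psi(y)|^2|y|^{-\alpha}dy.$$

In $\operatorname{Var}Q_j$, the squared covariances contribute at most $Kn^{-1}Cj^\alpha EQ_j$. The fourth cumulant contributes at most $Kn^{-1}(EQ_j)^2$. Hence $Q_j/EQ_j=1+O_P((j/n)^{1/2})$.

Take $j=\lceil n^{1/(2\beta+1)}\rceil$. Let $\check\alpha$ be $1+\log_2(Q_{2j}/Q_j)$ truncated to $[-\alpha_0,\alpha_0]$, and let $\check C=Q_jj^{1-\check\alpha}/k_{\check\alpha}$. These estimators have the stated rates. □

*Proof of Lemma 4.* Since $u$ is bounded, $|\Theta|\le K$ and $|\Theta-1|\le K(|u|+|\tilde u|)$. Split $u=u_1+u_2$, where $u_1=u\,1\{|\lambda|\le2x\}$. Then $\|\tilde u_1\|^2\le\|u_1\|^2\le Kx^{2\beta+1}$.

If $2x\ge\pi$, then $u_2=0$. Otherwise, since $u_2$ is even and $\beta<1$, we have for $|\lambda|\le x$

$$|\tilde u_2(\lambda)|=\frac1\pi\Big|\int_{2x}^\pi\frac{u(y)\sin\lambda}{\cos y-\cos\lambda}\,dy\Big|\le Kx\int_{2x}^\pi y^{\beta-2}dy\le Kx^\beta.$$

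This proves the bound for $\Theta-1$. The same bound holds for $w\Theta-1$. Summing it over dyadic ranges of $|\lambda|$ gives the integral bound for $b^w$, because $\beta>1/2$. The pointwise bound is immediate. □

*Proof of Lemma 5.* The function $|\varphi|$ has period 1. Its zero set $\mathcal Z$ is discrete, and is at distance at least $3\eta$ from $\mathbb Z$ for some $\eta\in(0,1/6]$.

Let $b_j$ be the coefficients of $b^w$ for $w=1$, and put $s_j=b_j+1\{j\ge0\}$. For $w=1-x+xz^L$,

$$b_j^w\equiv s_j+x(s_{j-L}-s_j)\pmod1.$$

By Lemma 4, the set $\mathcal J=\{j:|b_j|>\eta/2\}$ has at most $J_0$ elements, with $J_0$ independent of $f$. Choose $1\le L\le J_0^2+1$ that is not a difference of two elements of $\mathcal J$. Fix $x_0>0$, independent of $f$, such that $x_0|s_i-s_j|\le\eta$ for all $i,j$. Let $x$ range over $x_0/q,\,2x_0/q,\dots,x_0$, where the integer $q$ is chosen below.

If $s_j$ is within $\eta$ of $\mathbb Z$, then $b_j^w$ is at distance at least $\eta$ from $\mathcal Z$ for all these $x$.

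Otherwise $j\in\mathcal J$ and $j-L\notin\mathcal J$, so $|s_{j-L}-s_j|\ge\eta/2$. The $q$ values of $b_j^w$ then lie in an interval of length $\eta$ and are at least $\eta x_0/(2q)$ apart. So at most $z_0$ of them are at distance less than $\eta'=\min\{\eta,\eta x_0/(4q)\}$ from $\mathcal Z$, where $z_0$ is the number of zeros per period.

Take $q>J_0z_0$. Then some $x$ keeps every $b_j^w$ at distance at least $\eta'$ from $\mathcal Z$. At such points $y$ we have $|\varphi(y)|\ge e^{-Ky^2}$, by periodicity, continuity and Taylor's formula at 0. Hence $|\mu_w|\ge\exp(-K\|b^w\|^2)\ge\mu_0$. The possible pairs $(L,x)$ form a finite set that does not depend on $f$. □

*Proof of Lemma 6.* Let $S^{(s)}$ be $S$ with $\varepsilon_s$ replaced by an independent copy, and put $\mathcal V=\sum_sE\{(S-S^{(s)})^2\mid\varepsilon\}$. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) gives

$$\|S-ES\|_q^2\le K_q\|\mathcal V\|_{q/2},\qquad q\ge2.$$

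It is stated for finitely many independent variables. It extends to our case by conditioning on $(\varepsilon_s)_{|s|\le s_1}$, using Jensen's inequality, and letting $s_1\to\infty$.

By Taylor's formula, adding $x$ to $\varepsilon_s$ changes $S$ by $x\Delta_s$ plus a term of absolute value at most $x^2r_s$. Here

$$\Delta_s=\sum_ty_th_{t-s},\qquad y_t=\frac{\partial S}{\partial U_t},\qquad r_s=K\nu\sum_t|p_t|\sum_{i=0}^{\nu-1}h_{t-i-s}^2.$$

We have $|y_t|\le y_t^*=K\sum_{i=0}^{\nu-1}|p_{t+i}|$. The sequence $y^*$ is supported on at most $2l$ consecutive integers, and $\|y^*\|\le K\nu\|p\|$. Therefore

$$\sum_s\Delta_s^2\le K\Lambda\nu^2\|p\|^2.$$

Also $|\Delta_s|\le\Delta_s^*=\sum_ty_t^*|h_{t-s}|$. The sequences $\Delta^*$ and $r$ are nonrandom, and Young's inequality gives

$$\|\Delta^*\|^2\le Kl\nu^2\|p\|^2,\qquad\|r\|\le K\nu^2\|p\|.$$

Since $\varepsilon_s^2\le l^{2\tau}+l^{-1}|\varepsilon_s|^{2+1/\tau}$,

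$$\mathcal V\le Kl^{2\tau}\sum_s\Delta_s^2+\frac Kl\sum_s|\varepsilon_s|^{2+1/\tau}\Delta_s^{*2}+K\sum_s(1+\varepsilon_s^4)r_s^2.$$

Minkowski's inequality now gives $\|\mathcal V\|_{q/2}\le K_{q,\tau}\nu^4l^{2\tau}\Lambda\|p\|^2$. □
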